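\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\Sp}{\mathcal S}
\newcommand{\vx}{\mathbf 0}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\title[Scattering control of degenerate Walsh diffusions]{Stochastic scattering control of degenerate Walsh diffusions with a compact space of rays}
\author{Claude}
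\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a controlled Walsh diffusion whose spinning measure depends on a control, on time and on the local time at the vertex. Ohavi characterized the value function of this problem for finitely many rays, spinning weights bounded below and uniformly elliptic coefficients. We prove the characterization when the rays form an arbitrary compact metric space, the spinning measures have no lower bound, and the noise may degenerate, even at the vertex.

Ellipticity is replaced by two conditions at the vertex: each ray has one control that is noisy or points inward, and a non-tangency condition holds, which is automatic for finite control sets. Near the vertex, time and local time must act on the dynamics through a Lipschitz change of clock and of drift along the noise. The spinning measure must be Lipschitz in these two variables, in total variation and, on certain degenerate rays, in a relative sense. All this holds in Ohavi's setting. For bounded continuous data, with dynamics Lipschitz along the rays, we show that optimal relaxed controls exist and that the value function is the unique bounded continuous viscosity solution of the Hamilton--Jacobi--Bellman (HJB) system with a generalized local-time Kirchhoff condition.
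\end{abstract}
\maketitle

{\small\noindent\textbf{Key words:} Walsh diffusion, scattering control, degenerate HJB equation, Kirchhoff condition, comparison principle, Markov chain approximation.\\
\textbf{MSC2020 subject classifications:} 35R02, 35K65, 49L20, 49L25, 60J55, 93E20.}

\section{Introduction}

\subsection{General introduction}
A Walsh diffusion moves along rays issued from a vertex $\vx$. At the vertex it is redistributed among the rays according to a probability $\Sp$, the spinning measure. In the scattering control problem of Ohavi \cite{Oh}, a controller acts on the drift $b$, on the volatility $\sigma$ and on $\Sp$. All three may depend on the time $t$ and on the local time $l$ at the vertex. If $x$ is the distance to the vertex and $\theta\in\Theta$ labels the ray, the HJB system is
\begin{equation}\label{HJB}
\begin{cases}
\partial_tu+\sup\limits_{\beta\in\mathcal B}\big\{\frac12\sigma^2\partial_x^2u+b\,\partial_xu+h\big\}=0,& x>0,\\[2mm]
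\partial_lu+\sup\limits_{\vartheta\in\mathcal O}\Big\{\displaystyle\int_\Theta\partial_xu(t,l,0,\theta)\,\Sp(t,l,\vartheta,d\theta)+h_0\Big\}=0,& x=0,\\[2mm]
u=g,& t=T.
\end{cases}
\end{equation}
The main theorem of \cite{Oh} identifies the value function with the unique continuous viscosity solution of \eqref{HJB}. It has three structural hypotheses: $\Theta$ is finite, every ray has weight at least $\underline\zeta>0$, and $\sigma\ge\underline\sigma>0$.

We prove the characterization under assumptions that require none of the three. The space $\Theta$ is any compact metric space, so the planar process of Walsh is covered. The spinning measures may be mutually singular; for instance $\Sp=\delta_\vartheta$ lets the controller choose the ray. The controller may switch the noise off, and some rays may have no noise at all.

What we assume is Assumption $(\mathcal H)$ of Section \ref{sec:form}. Besides standard regularity, it asks for one control per ray that is noisy or points inward at the vertex, for a non-tangency condition, and for a structural form of Lipschitz dependence on $(t,l)$. The first two cannot be removed from our results (Section \ref{sec:ex}). The last one reduces to ordinary Lipschitz continuity, in total variation for $\Sp$, when the noise is uniformly nondegenerate at the vertex. In the degenerate case it is a real restriction: a given control cannot be noisy at the vertex at some times and noiseless at others. We do not know whether it can be dropped.

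Three difficulties have to be met. First, with infinitely many rays, a slope on each ray does not provide a test function, because contact with the solution must be uniform in $\theta$. We prove that the relevant one-sided bounds spread from a ray to its neighbours, and we glue them into semicontinuous slopes.

Second, a noiseless control may hold the particle at the vertex, or carry it away, without spending local time, even along a ray that $\Sp$ does not charge. The Kirchhoff condition does not see such motions, and comparison between semicontinuous solutions of \eqref{HJB} is then false. We isolate an \emph{escape inequality} that restores it and that continuous supersolutions satisfy automatically.

Third, the construction of the process in \cite{MO} does not apply here. We obtain admissible rules, optimal rules and the supersolution property together, from controlled Markov chains. The dynamic programming principle comes last, as a consequence of uniqueness.

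\subsection{Review of literature}
The process goes back to Walsh \cite{Wa} and to Barlow, Pitman and Yor \cite{BPY}. General spinning measures are studied in \cite{IKPY} and, with stickiness, in \cite{To}. Karatzas and Yan \cite{KY} solve problems of control and stopping with a continuum of rays and a spinning measure that is not controlled. For finitely many rays, Martinez and Ohavi \cite{MO} construct the elliptic process whose spinning measure depends on its local time.

The local-time Kirchhoff condition is studied in the viscosity sense in \cite{Oh1}. The revised version of \cite{Oh} extends the comparison theorem to semicontinuous solutions and keeps the three hypotheses above. Ohavi \cite{Oh2} treats stationary fully nonlinear equations that are uniformly elliptic near the vertex. Barles, Ley and Topp \cite{BLT} treat stationary semilinear equations that may degenerate on some edges, with coercive Hamiltonians on those edges, and they list the parabolic case as an open direction. These two papers allow nonconvex Hamiltonians, which we do not consider. For first-order equations, and for diffusions that vanish at the junction, see \cite{IM,IN,LS1,LS2} and the book \cite{BC}. Basti, Berry and Camilli \cite{BBC} prove the convergence of Markov chains and of a semi-Lagrangian scheme for positive volatilities that are constant on each edge. In these works on junction equations, finitely many edges meet at the vertex.

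We borrow several ideas. The relaxed formulation is that of El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{EK}, adapted to spiders in \cite{Oh}. The generalized junction condition, the reduction to one space variable and the study of Dini slopes come from Lions and Souganidis \cite{LS1,LS2}. The use of first-order jets at the vertex for degenerate second-order equations is from \cite{BLT}. The escape inequality is a relative of the monotone Hamiltonians in the flux-limited conditions of \cite{IM}. The chains are of Kushner's type \cite{KD}, and we pass to the limit as in Barles and Souganidis \cite{BS}. A discrete reflection estimate like \eqref{skor} appears in \cite{BBC}.

\subsection{Organization of the paper}
Section \ref{sec:form} formulates the problem and states the results. Section \ref{sec:rules} studies the admissible rules and the chains. Section \ref{sec:comp} proves the comparison theorem. Section \ref{sec:char} proves the characterization and the dynamic programming principle. Section \ref{sec:ex} treats data that do not depend on the local time and gives three counterexamples.

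\section{Formulation of the problem and main results}\label{sec:form}

\subsection{Notations and definitions}
Fix $T>0$ and nonempty compact metric spaces $\Theta$, $\mathcal B$ and $\mathcal O$. They are the rays, the controls on the rays and the controls at the vertex. Up to a homeomorphism, $\Theta$ is a subset of the unit sphere of $\ell^2$. The network is the cone
\[
\N=\{y=x\theta:\ x\ge0,\ \theta\in\Theta\}
\]
with the induced topology. The sets $\N_r=\{x\le r\}$ are compact. A finite $\Theta$ gives the star-shaped network of \cite{Oh}, and $\Theta=\mathbb S^{d-1}$ gives $\R^d$. We write $z=(t,l)$ and
\[
Z=[0,T]\times[0,\infty),\qquad Z^\circ=(0,T)\times(0,\infty),\qquad \mathcal D_T=Z\times\N .
\]
Functions on $\mathcal D_T$ are also regarded as functions of $(z,x,\theta)$. The sup norm is $\|\cdot\|$, and $b^\pm=\max(\pm b,0)$.

The data are real functions $\sigma,b,h$ of $(z,x,\theta,\beta)\in Z\times[0,\infty)\times\Theta\times\mathcal B$, a real function $h_0$ and a probability $\Sp(z,\vartheta,d\theta)$ depending on $(z,\vartheta)\in Z\times\mathcal O$, and a real function $g$ of $(l,y)\in[0,\infty)\times\N$. The values of $\sigma,b,h$ at $x=0$ may depend on $\theta$.

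\medskip
\centerline{\textbf{Assumption $(\mathcal H)$}}
\smallskip

\noindent\textbf{(R)} The functions $\sigma,b,h,h_0,g$ are bounded and continuous, and $\Sp$ is weakly continuous. The functions $\sigma,b$ are Lipschitz in $x$, uniformly in the other variables.

\smallskip
\noindent\textbf{(T)} There are $r_0,C>0$ such that, for all $x\le r_0$ and all $\theta,\beta,z,z'$, some $\rho>0$ satisfies
\[
|\rho-1|\le C|z-z'|,\qquad \sigma^2(z')=\rho\,\sigma^2(z),\qquad |b(z')-\rho\, b(z)|\le C|z-z'|\,|\sigma(z)|.
\]
Here the arguments $(x,\theta,\beta)$ are omitted.

\smallskip
A control $\beta$ is \emph{noisy} on the ray $\theta$ if $\sigma(z,0,\theta,\beta)\ne0$, and \emph{noiseless} otherwise. It is \emph{returning} if it is noisy or if $b(z,0,\theta,\beta)<0$. By (T), these notions do not depend on $z$. The non-returning pairs form the compact, possibly empty, set
\[
\mathcal E=\{(\theta,\beta):\ \sigma(z,0,\theta,\beta)=0,\ b(z,0,\theta,\beta)\ge0\}.
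\]

\noindent\textbf{(E1)} Every ray has at least one returning control.

\smallskip
\noindent\textbf{(E2)} For every $(z,\theta)$, at least one of the following holds, with $\sigma,b$ taken at $(z,0,\theta)$:
\begin{itemize}
\item[(a)] $\sigma(\beta)=0<b(\beta)$ for some $\beta$;
\item[(b)] there is $C_0=C_0(z,\theta)\ge0$ such that $b(\beta)\le C_0|\sigma(\beta)|$ for all $\beta$;
\item[(c)] $\Sp(z,\vartheta,\{\theta\})>0$ for some $\vartheta$.
\end{itemize}

\noindent\textbf{(A)} There are $C>0$ and a closed, possibly empty, set $\Theta_0$ of rays on which all controls are returning, such that
\[
\int f\,d\Sp(z,\vartheta)\le\big(1+C|z-z'|\big)\int f\,d\Sp(z',\vartheta)+C|z-z'|\,\|f\mathbf 1_{\Theta_0}\|
\]
for all $z,z',\vartheta$ and all bounded Borel $f\ge0$.

\medskip
Condition (A) implies that $\Sp$ is Lipschitz in $z$ in total variation, uniformly in $\vartheta$. When $\Theta_0=\Theta$, it is equivalent to this property.

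\begin{Remark}\label{rem:cases}
Suppose that (R) holds. All Lipschitz bounds below are uniform in the other variables.

(i) Let $|\sigma|$ be bounded away from zero at $x=0$, let $\sigma,b$ be Lipschitz in $z$, and let $\Sp$ be Lipschitz in $z$ in total variation. Then $(\mathcal H)$ holds, with $\rho=\sigma^2(z')/\sigma^2(z)$ and $\Theta_0=\Theta$. This covers the setting of \cite{Oh}, with $\mathcal B$ the product of the control sets of the rays. It needs neither a finite $\Theta$ nor a lower bound on $\Sp$.

(ii) If $\Theta$ is finite and the weights are Lipschitz in $z$ and bounded away from zero, then (E2)(c) holds, and (A) holds with $\Theta_0=\emptyset$. Only (T) and (E1) remain.

(iii) Condition (T) holds if $\sigma=\sqrt a\,\sigma_0$ and $b=a(b_0+c\sigma_0)$, where $\sigma_0,b_0$ do not depend on $z$, the functions $a,c$ are bounded and Lipschitz in $z$, and $\inf a>0$. Condition (A) holds if $\Sp$ does not depend on $z$. Condition (E2) holds if $\mathcal B$ is finite.

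(iv) A planar example is $\Theta=\mathcal O=\mathbb S^1$, $\Sp=\delta_\vartheta$ and $(\sigma,b)=\beta\in[0,1]\times[-1,1]$, with arbitrary bounded continuous rewards.
\end{Remark}

\subsection{Martingale problem and viscosity solutions}
Let $\mathcal C$ be the class of functions $f$ on $\mathcal D_T$ such that $f,\partial_tf,\partial_lf,\partial_xf,\partial_x^2f$ are bounded and continuous in $(z,x,\theta)$. Put
\[
\mathcal L^{\theta,\beta}f=\partial_tf+\tfrac12\sigma^2\partial_x^2f+b\,\partial_xf,\qquad
\mathcal K^\vartheta f(z)=\partial_lf(z,\vx)+\int\partial_xf(z,0,\theta)\,\Sp(z,\vartheta,d\theta).
\]
The canonical space is the Polish space
\[
\Phi=C\big([0,T];[0,\infty)\times\N\big)\times\mathcal M([0,T]\times\Theta\times\mathcal B)\times\mathcal M([0,T]\times\mathcal O),
\]
where $\mathcal M$ denotes the finite nonnegative measures with the weak topology. Its coordinates are $(l(\cdot),y(\cdot),\nu,\nu_0)$, and we write $x(s)=|y(s)|$ and $z(s)=(s,l(s))$. The $\sigma$-field $\Psi_s$ is generated by the restrictions of the coordinates to $[0,s]$.

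\begin{Definition}\label{def:rule}
Let $z=(t,l)$. The set $\A(z,y)$ of \emph{admissible rules} consists of the probabilities $\P$ on $\Phi$ with the following properties.
\begin{itemize}
\item[(i)] Almost surely, the path equals $(l,y)$ on $[0,t]$, the function $l(\cdot)$ is nondecreasing, and $\int x(s)\,dl(s)=0$.
\item[(ii)] Almost surely, the time marginals of $\nu$ and $\nu_0$ are $\mathbf 1_{[t,T]}ds$ and $dl(s)$, and $y(s)=x(s)\theta$ for $\nu$-almost every $(s,\theta,\beta)$.
\item[(iii)] For each $f\in\mathcal C$, the following process is a martingale on $[t,T]$, the integrands being evaluated along the path:
\[
M^f_s=f(z(s),y(s))-f(z,y)-\int_t^s\mathcal L^{\theta,\beta}f\,d\nu-\int_t^s\mathcal K^\vartheta f\,d\nu_0 .
\]
\end{itemize}
With $R_{t,s}=\int_t^sh\,d\nu+\int_t^sh_0\,d\nu_0$, the reward and the \emph{value function} are
\[
J(\P)=\E^\P\big[R_{t,T}+g(l(T),y(T))\big],\qquad u(z,y)=\sup_{\P\in\A(z,y)}J(\P).
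\]
\end{Definition}

While the particle sits at the vertex, $\nu$ records which rays' coefficients are in force. If all controls are noisy, no time is spent there (Lemma \ref{lem:rules}(a)). For finite $\Theta$ we then recover the control problem of \cite{Oh}.

We turn to \eqref{HJB}. For real $q,p,X$, set
\[
F(z,x,\theta,q,p,X)=q+\max_{\beta}\big\{\tfrac12\sigma^2X+bp+h\big\}.
\]
For real $q,\lambda$ and a bounded Borel function $p$ on $\Theta$, set
\begin{align*}
K(z,\lambda,p)&=\lambda+\sup_\vartheta\Big\{\int p\,d\Sp(z,\vartheta)+h_0(z,\vartheta)\Big\},\\
E(z,q,p)&=q+\sup_{(\theta,\beta)\in\mathcal E}\big\{b(z,0,\theta,\beta)p(\theta)+h(z,0,\theta,\beta)\big\},
\end{align*}
with $\sup\emptyset=-\infty$. By (A), $K$ is continuous in $z$ for each such $p$.

A triple $(q,\lambda,p)$, with $p$ bounded and lower semicontinuous, is a \emph{supergradient} of $v$ at $(\bar z,\vx)$ if, uniformly in $\theta$,
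\[
v(z,x\theta)\le v(\bar z,\vx)+(q,\lambda)\cdot(z-\bar z)+p(\theta)x+o(|z-\bar z|+x).
\]
A \emph{subgradient} is defined by the opposite inequality, with $p$ bounded and upper semicontinuous.

\begin{Definition}\label{def:visc}
(a) An upper semicontinuous function $v$ on $\mathcal D_T$ is a \emph{subsolution} if two conditions hold. For each $\theta$ and $l>0$, the function $(t,x)\mapsto v(t,l,x\theta)$ satisfies $F\ge0$ in $(0,T)\times(0,\infty)$ in the usual viscosity sense, with test functions touching from above. For each $\bar z\in Z^\circ$, each supergradient at $(\bar z,\vx)$ and each $X\in\R$,
\begin{equation}\label{sub}
\max\Big\{K(\bar z,\lambda,p),\ \sup_\theta F(\bar z,0,\theta,q,p(\theta),X)\Big\}\ge0 .
\end{equation}

(b) A lower semicontinuous function $w$ is a \emph{supersolution} if it satisfies $F\le0$ on the rays, with test functions touching from below, and if, for each $\bar z\in Z^\circ$, each subgradient and each $X$,
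\begin{equation}\label{super}
\min\Big\{K(\bar z,\lambda,p),\ \inf_\theta F(\bar z,0,\theta,q,p(\theta),X)\Big\}\le0 .
\end{equation}
It satisfies the \emph{escape inequality} if \eqref{super} also holds with $E(\bar z,q,p)$ in place of $K(\bar z,\lambda,p)$.

(c) A \emph{viscosity solution} of \eqref{HJB} is a continuous subsolution and supersolution that equals $g$ at $t=T$.
\end{Definition}

Given a supergradient, the usual majorization of the remainder yields $\varphi\in C^1$, with $\varphi(\bar z)=v(\bar z,\vx)$ and $D\varphi(\bar z)=(q,\lambda)$, such that for all $\gamma>0$ and $X\in\R$,
\begin{equation}\label{test}
\phi(z,x\theta):=\varphi(z)+(p(\theta)+\gamma)x+\tfrac12Xx^2\ \ge\ v(z,x\theta)+|z-\bar z|^2+\tfrac\gamma2x
\end{equation}
near $(\bar z,\vx)$. The symmetric statement holds for subgradients, with $p-\gamma$. Hence, for finite $\Theta$, conditions \eqref{sub} and \eqref{super} are the generalized junction conditions of \cite{LS2}.

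If all controls are noisy, letting $X\to\mp\infty$ reduces them to $K\ge0$ and $K\le0$. These are the strong Kirchhoff inequalities of \cite{Oh}. As in the first version of that paper, they are imposed for $t,l>0$.

\subsection{Main results}

\begin{Theorem}[Optimal rules and dynamic programming]\label{th:dpp}
Assume $(\mathcal H)$ and let $(z,y)\in\mathcal D_T$. Then $\A(z,y)$ is nonempty and contains an optimal rule. For every stopping time $\tau$ with values in $[t,T]$,
\[
u(z,y)=\max_{\P\in\A(z,y)}\E^\P\big[R_{t,\tau}+u(z(\tau),y(\tau))\big].
\]
\end{Theorem}

\begin{Theorem}[Comparison]\label{th:comp}
Assume $(\mathcal H)$. Let $v$ be a bounded subsolution, and let $w$ be a bounded supersolution satisfying the escape inequality. If $v\le w$ at $t=T$, then $v\le w$ on $Z^\circ\times\N$. The escape inequality is automatic if $w$ is continuous or if $\mathcal E=\emptyset$.
\end{Theorem}

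\begin{Theorem}[Characterization of the value function]\label{th:main}
Assume $(\mathcal H)$. The value function $u$ is bounded and continuous on $\mathcal D_T$, and it is the unique bounded viscosity solution of \eqref{HJB}. It is the locally uniform limit of the values $u^\kappa$ of the chains of Section \ref{sec:chain}.
\end{Theorem}

\section{Admissible rules and compactness of the approximating chains}\label{sec:rules}

Assumption $(\mathcal H)$ is in force in Sections \ref{sec:rules}--\ref{sec:char}.

\subsection{Estimates and conditioning}

\begin{Lemma}\label{lem:rules}
Let $\P\in\A(z,y)$, and let $\tau$ be a stopping time with values in $[t,T]$.
\begin{itemize}
\item[(a)] We have $\E[l(T)-l]\le C\sqrt{T-t}$ and $|J(\P)|\le C$, where $C$ depends only on the data. Moreover $\int\sigma^2\mathbf 1_{\{x(s)=0\}}\,d\nu=0$ almost surely.
\item[(b)] The identity $\E M^f_\tau=0$ also holds for $f=p(\theta)\eta(x)$, where $p$ is bounded and semicontinuous, $\eta\in C_c^\infty([0,\infty))$ and $\eta(0)=0$.
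\item[(c)] Take the conditional law of $\P$ given $\Psi_\tau$. Replace the path on $[0,\tau]$ by its value at $\tau$, and restrict $\nu,\nu_0$ to $[\tau,T]$. The resulting law belongs almost surely to $\A(z(\tau),y(\tau))$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) For $f=-re^{-x/r}$ we have $\mathcal K^\vartheta f=1$ and $|\mathcal L^{\theta,\beta}f|\le C(1+1/r)$. Thus $\E[l(T)-l]\le r+C(T-t)(1+1/r)$. Choosing $r=\sqrt{T-t}$ gives the first two bounds. For $f=r^2e^{-x/r}$ we have $\mathcal K^\vartheta f=-r$ and $\mathcal L^{\theta,\beta}f=(\frac12\sigma^2-rb)e^{-x/r}$. Letting $r\to0$ in $\E M_T^f=0$ gives the last assertion.

(b) The function $p$ is a bounded pointwise limit of continuous functions. Use optional stopping, then dominated convergence, which (a) justifies.

(c) Properties (i) and (ii) hold almost surely, so they pass to the conditional laws. The increments after $\tau$ of a continuous martingale remain a martingale under almost every regular conditional law \cite[Theorem 1.2.10]{SV}. Apply this to $e^{-x}$ and to a countable family that is dense, together with its derivatives, among the compactly supported elements of $\mathcal C$. The first function makes $l(T)$ integrable. Approximation and cutoff then give (iii) for all $f\in\mathcal C$, outside a single null set.
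\end{proof}

\subsection{The controlled chains}\label{sec:chain}
Let $\Lambda=1+\|\sigma\|^2+\|b\|$, $\kappa\in(0,1)$ and $\Delta=\kappa^2/\Lambda$. A \emph{grid point} is a point of $\mathcal D_T$ with $T-t\in\Delta\mathbb N$ and $x\in\kappa\mathbb N$, where $0\in\mathbb N$. The variables $l$ and $\theta$ are not discretized. Two kinds of moves are available when $t<T$.

A \emph{ray move} with parameters $(\theta,\beta)$ is allowed if $x>0$ and $\theta$ is the current ray, or if $x=0$ and $(\theta,\beta)\in\mathcal E$. It earns $\Delta\, h$ and increases $t$ by $\Delta$. The particle goes to $(x\pm\kappa)\theta$ with probabilities $\Lambda^{-1}(\frac12\sigma^2+\kappa b^\pm)$, and otherwise stays in place. At $x=0$ the downward probability is zero, by the definition of $\mathcal E$.

A \emph{scattering move} with parameter $\vartheta$ is allowed if $x=0$. It earns $\kappa h_0$, leaves $t$ unchanged and increases $l$ by $\kappa$. The particle goes to $\kappa\theta$, where $\theta$ has law $\Sp(z,\vartheta)$.

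Define $u^\kappa=g$ at $t=T$ and, at the other grid points,
\begin{equation}\label{scheme}
u^\kappa=\max_{\text{allowed moves}}\big\{\text{reward}+\E[u^\kappa(\text{next state})]\big\}.
\end{equation}
At each time, this determines $u^\kappa$ first for $x>0$ and then at the vertex. By backward induction, $u^\kappa$ is bounded and continuous in $(l,\theta)$, and the maxima are attained. Borel maximizers therefore exist. They define an \emph{optimal chain}, whose expected total reward, including $g$, is $u^\kappa$.

By Taylor's formula, the expected increment of a function $f$ is
\begin{equation}\label{cons}
\Delta\big(\mathcal L^{\theta,\beta}f+o(1)\big)\ \text{ in a ray move},\qquad
\kappa\big(\mathcal K^\vartheta f+o(1)\big)\ \text{ in a scattering move}.
\end{equation}
As $\kappa\to0$, the errors are uniform for compactly supported $f\in\mathcal C$. They are locally uniform for functions of the form $\phi$ in \eqref{test}, and for $C^{1,2}$ functions of $(t,x)$.

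\subsection{Compactness}

\begin{Proposition}\label{pr:limit}
Let $\kappa_n\to0$, and let $(z_n,y_n)$ be corresponding grid points converging to $(z,y)$. Along a subsequence, $u^{\kappa_n}(z_n,y_n)\to J(\P)$ for some $\P\in\A(z,y)$.
\end{Proposition}

\begin{proof}
Run the optimal chain from $(z_n,y_n)$. Each time step consists of one ray move, possibly preceded by one scattering move. The two endpoints of the step lie on the ray used by the ray move. Interpolate $(l,y)$ linearly, and keep it constant before the starting time. On each step let $\nu=ds\,\delta_{(\theta,\beta)}$ and $\nu_0=dl(s)\,\delta_\vartheta$, with the parameters used in that step. This defines a law $\P_n$ on $\Phi$.

\emph{Tightness.} Write $x(s)=x_n+Y(s)+l(s)-l_n$, where $Y$ interpolates the sum of the displacements in ray moves. Each displacement is at most $\kappa_n$ in size and has conditional mean $\Delta\, b$. Burkholder's inequality gives $\E|Y(s)-Y(s')|^4\le C|s-s'|^2$. So the laws of $Y$ are tight, and $\sup|Y|$ is bounded in $L^4$.

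The function $l$ increases only where $x\le2\kappa_n$. Considering the first and the last such times in $[s,s']$, we get
\begin{equation}\label{skor}
l(s')-l(s)\le2\kappa_n+\operatorname{osc}_{[s,s']}Y .
\end{equation}
The ray changes only at the vertex, so $|y(s)-y(s')|\le2\operatorname{osc}_{[s,s']}x$. As the sets $\N_r$ are compact, the laws of $(l,y)$ are tight. The measures $\nu,\nu_0$ live on compact spaces, and their masses are bounded in $L^4$. Hence $\P_n\to\P$ along a subsequence.

\emph{Identification.} The identities for the time marginals, the initial condition and the monotonicity of $l$ pass to the limit. The functionals $\int|y(s)-x(s)\theta|\,d\nu$ and $\int x(s)\,d\nu_0$ are continuous on $\Phi$. Under $\P_n$ the first vanishes, and the second is at most $2\kappa_nl(T)$. So $\P$ satisfies (i) and (ii).

Let $f\in\mathcal C$ have compact support. By \eqref{cons} and uniform continuity, $M^f$ differs from a discrete martingale of the chain by at most $o(1)(1+l(T))$, uniformly in time. Let $t<s<s'$. Let $\zeta$ be a bounded continuous function of the path on $[0,s]$ and of finitely many integrals, against $\nu$ and $\nu_0$, of continuous functions vanishing after time $s$. Then
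\[
\E^{\P_n}\big[\zeta\,(M^f_{s'}-M^f_s)\big]\to0.
\]
The increment $M^f_{s'}-M^f_s$ is uniformly integrable. It is continuous at every point of $\Phi$ whose time marginals have no atoms, hence $\P$-almost everywhere. Therefore $\E^\P[\zeta(M^f_{s'}-M^f_s)]=0$. These $\zeta$ generate $\Psi_s$ up to $\P$-null sets. Letting $s\downarrow t$ and removing the restriction on the support by a cutoff, we obtain (iii).

Finally, $u^{\kappa_n}(z_n,y_n)$ differs by $o(1)$ from $\E^{\P_n}[\int h\,d\nu+\int h_0\,d\nu_0+g(l(T),y(T))]$. This follows from tightness, the $L^4$ bound and the local uniform continuity of $h,h_0$. The functional is continuous and uniformly integrable, so its expectation tends to $J(\P)$.
\end{proof}

In particular $\A(z,y)\neq\emptyset$, and $u$ is bounded by Lemma \ref{lem:rules}(a). Let $\underline u(z,y)$ and $\overline u(z,y)$ be the lower and upper limits of $u^\kappa(z',y')$ as $\kappa\to0$ and the grid point $(z',y')$ tends to $(z,y)$. Proposition \ref{pr:limit} gives
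\begin{equation}\label{half}
-C\le\underline u\le\overline u\le u\quad\text{on }\mathcal D_T,\qquad \underline u=g\quad\text{at }t=T.
\end{equation}

\section{Comparison theorem}\label{sec:comp}

We begin with the last assertion of Theorem \ref{th:comp}. It is trivial when $\mathcal E=\emptyset$.

\begin{Lemma}\label{lem:escape}
If $w$ is a continuous supersolution, then $E(\bar z,q,p)\le0$ for every subgradient $(q,\lambda,p)$ at a point $(\bar z,\vx)$ with $\bar z\in Z^\circ$.
\end{Lemma}

\begin{proof}
Fix $(\theta,\beta)\in\mathcal E$ and $\gamma>0$. Restrict $w$ to the ray $\theta$ and to $l=\bar l$. By the symmetric form of \eqref{test}, $w-\phi$ has a strict local minimum at $(\bar t,0)$, where $\phi=\varphi(t,\bar l)+(p(\theta)-\gamma)x$. Since $w$ is continuous, $w-\phi-\alpha\log x$ has local minima at points $(t_\alpha,x_\alpha)\to(\bar t,0)$ with $x_\alpha>0$, as $\alpha\downarrow0$. At these points,
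\[
\partial_t\varphi-\frac{\alpha\sigma^2}{2x_\alpha^2}+b\Big(p(\theta)-\gamma+\frac\alpha{x_\alpha}\Big)+h\le0 .
\]
For the pair $(\theta,\beta)$ we have $\sigma^2\le Cx^2$ and $b\ge-Cx$. So the terms containing $\alpha$ are at least $-C\alpha$. Let $\alpha\to0$, then $\gamma\to0$.
\end{proof}

The next lemma moves a subsolution inequality from $z$ to $z'$. It needs no bound on $p$ or $X$.

\begin{Lemma}\label{lem:transfer}
Let $Q\subset Z$ be compact and $\mu>0$. There is a modulus $\omega$ with the following property. If $z,z'\in Q$ are close enough, $x\le r_0$, $m\in[0,1]$ and $F(z,x,\theta,q,p,X-\mu p^2)\ge m$, then
\[
F(z',x,\theta,q,p,X)\ge m-\omega(|z-z'|)-C|z-z'|\,|q|.
\]
\end{Lemma}

\begin{proof}
Take a maximizing $\beta$ at $z$ and the number $\rho$ given by (T). Put $d=|z-z'|$, small enough that $\rho\ge\frac12$. With primes for the values at $z'$,
\begin{align*}
q+\tfrac12\sigma'^2X+b'p+h'={}&\rho\big[q+\tfrac12\sigma^2(X-\mu p^2)+bp+h\big]\\
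&+\tfrac12\rho\mu\sigma^2p^2+(b'-\rho b)p+(1-\rho)q+h'-\rho h .
\end{align*}
The first term is at least $m-Cd$. The next two add up to at least $\frac\mu4\sigma^2p^2-Cd|\sigma p|\ge-C^2d^2/\mu$. Finally $(1-\rho)q\ge-Cd|q|$, and $h$ is bounded and uniformly continuous on the set considered.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comp}]
Suppose that $v>w$ at some point of $Z^\circ\times\N$.

\medskip
\noindent\textbf{Step 1: strict inequalities.} Let
\[
\chi=A(T-t)+\frac1t+l+\frac1l+x+3e^{-x}.
\]
Then $\mathcal K^\vartheta\chi\le-1$, and $\mathcal L^{\theta,\beta}\chi\le-1$ for $A$ large. Choose $\eta\in(0,1)$ such that $\sup(v-w-\eta\chi)>0$. The function $w_1=w+\eta\chi$ satisfies all the supersolution inequalities, including the escape inequality, with $-\eta$ in place of $0$.

Let $v_1=\Gamma(v)$, where $\Gamma(s)=(e^{2\mu s}-1)/(2\mu)$ and $\mu>0$ is small. On the range of $v$ we have $|\Gamma(s)-s|+|\Gamma'(s)-1|\le C\mu$ and $\Gamma'\le2$. If $\phi=\Gamma(\phi_0)$ touches $v_1$ from above, then at the contact point
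\[
\Gamma'\,\partial_x^2\phi_0=\partial_x^2\phi-\frac{2\mu}{\Gamma'}(\partial_x\phi)^2\le\partial_x^2\phi-\mu(\partial_x\phi)^2.
\]
Multiply the inequalities for $v$ by $\Gamma'$. We find that $v_1$ satisfies $F(z,x,\theta,q,p,X-\mu p^2)\ge-C\mu$ on the rays, and \eqref{sub} with $-C\mu$ in place of $0$. Fix $\mu$ so small that $C\mu\le\eta/2$ and that $\sup(v_1-w_1)$ exceeds the supremum at $t=T$, which is at most $C\mu$.

Add $3\eta/4$ to $h$ and $h_0$, put $\delta=\eta/4$, and rename $v_1,w_1$ as $v,w$. From now on:
\begin{itemize}
\item $v$ satisfies $F(z,x,\theta,q,p,X-\mu p^2)\ge\delta$ on the rays, and \eqref{sub} with right-hand side $\delta$;
\item $w$ satisfies the supersolution and escape inequalities with right-hand side $-\delta$.
\end{itemize}

The maximum points of $v-w$ form a nonempty compact subset of $Z^\circ\times\N$. None of them has $x>0$. Indeed, for fixed $(l,\theta)$, the difference between a solution of $F\ge\delta$ and a solution of $F\le-\delta$ has no interior local maximum. This is the classical parabolic comparison argument \cite[Example 3.6 and Theorems 8.2, 8.3]{CIL}, which applies by (R). Fix a compact rectangle $Q\subset Z^\circ$ whose interior contains the $z$-components of all the maximum points.

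\medskip
\noindent\textbf{Step 2: doubling of $z$.} Let $(\hat z,\hat z',\hat y)$ maximize
\[
v(z,y)-w(z',y)-\frac{|z-z'|^2}{2\eps}\qquad\text{on }Q\times Q\times\N_{r_0}.
\]
As $\eps\to0$, we have $|\hat z-\hat z'|^2/\eps\to0$, and $(\hat z,\hat y)$ accumulates only at maximum points of $v-w$. For small $\eps$, the points $\hat z,\hat z'$ therefore stay at a fixed distance from $\partial Q$, and $|\hat y|<r_0$. Put
\[
\xi=(\hat q,\hat\lambda)=\frac{\hat z-\hat z'}\eps .
\]
We take $\eps$ so small that $|\xi|\le\eps^{-1/2}$ and that the error in Lemma \ref{lem:transfer} satisfies
\begin{equation}\label{err}
\omega(|\hat z-\hat z'|)+C|\hat z-\hat z'|\,|\hat q|<\delta/4 .
\end{equation}

We claim that $\hat y=\vx$. Suppose that $\hat y=\hat x\theta$ with $\hat x>0$, and maximize
\[
v(t,\hat l,x\theta)-w(t',\hat l',x'\theta)-\frac{|t-t'|^2}{2\eps}-\frac{|x-x'|^2}{2\alpha}-(t-\hat t)^4-(t'-\hat t')^4-(x-\hat x)^4
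\]
near $(\hat t,\hat x,\hat t',\hat x)$. As $\alpha\to0$, the maximizers $(t,x,t',x')$ converge to that point, and $|x-x'|^2/\alpha\to0$. Let $p=(x-x')/\alpha$ and $z'=(t',\hat l')$. The theorem on sums \cite[Theorem 3.2]{CIL} provides limiting second derivatives $X,X'$ such that $a^2X-a'^2X'\le3(a-a')^2/\alpha$ for all real $a,a'$. Apply Lemma \ref{lem:transfer} and \eqref{err} to the inequality for $v$. We obtain
\[
F(z',x,\theta,\hat q,p,X)\ge\tfrac34\delta-o(1),\qquad F(z',x',\theta,\hat q,p,X')\le-\delta+o(1).
\]
By (R), the first left-hand side exceeds the second by at most $C|x-x'|^2/\alpha+o(1)=o(1)$. This contradiction proves the claim.

\medskip
\noindent\textbf{Step 3: reduction to functions of $y$.} Until the end of Step 6, $\eps$ is fixed. Set
\begin{align*}
\varphi^+(z)&=v(\hat z,\vx)+\xi\cdot(z-\hat z)+\tfrac2\eps|z-\hat z|^2,& V(y)&=\max_{z\in Q}\,[v(z,y)-\varphi^+(z)],\\
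\varphi^-(z')&=w(\hat z',\vx)+\xi\cdot(z'-\hat z')-\tfrac2\eps|z'-\hat z'|^2,& W(y)&=\min_{z'\in Q}\,[w(z',y)-\varphi^-(z')].
\end{align*}
Expand the penalty around $(\hat z,\hat z')$ and use $|a-a'|^2\le2|a|^2+2|a'|^2$. On $Q\times Q\times\N_{r_0}$, this gives
\begin{equation}\label{split}
v(z,y)-\varphi^+(z)+\tfrac1\eps|z-\hat z|^2\le w(z',y)-\varphi^-(z')-\tfrac1\eps|z'-\hat z'|^2 .
\end{equation}
Thus $V\le W$ and $V(\vx)=W(\vx)=0$. The function $V$ is upper semicontinuous, and $W$ is lower semicontinuous.

We record two facts. Let $x_n>0$, $x_n\to0$ and $\theta_n\in\Theta$. Let $\phi_n$ be smooth functions of $x$, and put $p_n=\phi_n'(x_n)$ and $X_n=\phi_n''(x_n)$.

\smallskip
\noindent\textbf{(V)} \emph{If $V(x\theta_n)-\phi_n(x)$ has a local maximum at $x_n$ and $\liminf V(x_n\theta_n)\ge0$, then $F(\hat z',x_n,\theta_n,\hat q,p_n,X_n)\ge\delta/2$ for large $n$.}

\smallskip
\noindent\textbf{(W)} \emph{If $W(x\theta_n)-\phi_n(x)$ has a local minimum at $x_n$ and $\limsup W(x_n\theta_n)\le0$, then $F(z_n',x_n,\theta_n,q_n,p_n,X_n)\le-\delta$ for large $n$, where $z_n'\to\hat z'$ and $q_n\to\hat q$.}

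\smallskip
To prove (V), let $z_n$ attain the maximum that defines $V(x_n\theta_n)$. By upper semicontinuity, any limit point $z$ satisfies $v(z,\vx)\ge\varphi^+(z)$. Then \eqref{split}, with $z'=\hat z'$ and $y=\vx$, forces $z=\hat z$. For large $n$ we may therefore test $v$ on the ray $\theta_n$ with $\varphi^++\phi_n$, and $\partial_t\varphi^+(z_n)\to\hat q$. Lemma \ref{lem:transfer} and \eqref{err} give (V). The proof of (W) is the same, without this last transfer.

We write $G(\theta,p,X)=F(\hat z',0,\theta,\hat q,p,X)$.

\medskip
\noindent\textbf{Step 4: barriers.} Let $\psi(x)=x-kx^2/2$. A returning control satisfies $b-k\sigma^2/2<0$ at $x=0$ for all large $k$. By (E1) and compactness, there are $k,c>0$ and $0<r_1\le\min(r_0,1/k)$, independent of $\eps$, such that
\[
\min_\beta\big\{b\psi'+\tfrac12\sigma^2\psi''\big\}\le-c\qquad\text{on }Q\times[0,r_1]\times\Theta,
\]
and such that the same holds with $\max_\beta$ when $\theta\in\Theta_0$.

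The functions $v,w$ are bounded on $Q\times\N_{r_0}$, and $|\xi|\le\eps^{-1/2}$. Hence $V\le C$ and $W\ge-C$, with $C$ independent of $\eps$. For the same reason, wherever $V\ge0$, the maximizing $z$ lies within $C\sqrt\eps$ of $\hat z$. It is then interior to $Q$ if $\eps$ is small, and $|\partial_t\varphi^+(z)|\le C\eps^{-1/2}$. The symmetric statement holds wherever $W\le0$.

Let $P=C_1\eps^{-1/2}$, with $C_1$ large and independent of $\eps$. We claim that, for $x\le r_1$,
\begin{align}
W(x\theta)&\ge-Px,& G(\theta,-P,kP)&\ge1&&\text{for all }\theta,\label{low}\\
V(x\theta)&\le Px,& G(\theta,P,-kP)&\le-1&&\text{for }\theta\in\Theta_0.\label{up}
\end{align}
The bounds on $G$ follow from the choice of $\psi$. The function $W+P\psi$ is nonnegative at $x=0$ and at $x=r_1$. At a negative interior minimum, the inequality for $w$ would give $cP-C\eps^{-1/2}-\|h\|\le-\delta$, which is false. So $W\ge-P\psi\ge-Px$. Likewise, on a ray of $\Theta_0$, a positive maximum of $V-P\psi$ would give $-cP+C\eps^{-1/2}+\|h\|\ge\delta$.

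\medskip
\noindent\textbf{Step 5: a separating slope on each ray.} Fix $\theta_0$. In this step $V,W$ are restricted to that ray, and $\sigma(\beta),b(\beta),h(\beta)$ denote the values at $(\hat z',0,\theta_0,\beta)$. Put
\[
\pi_V=\liminf_{x\downarrow0}\frac{V(x)}x,\qquad\pi_W=\liminf_{x\downarrow0}\frac{W(x)}x .
\]
Then $\pi_V\le\pi_W$ and $\pi_W\ge-P$. We show that there is a real number $p_*\ge-P$, with $p_*\le P$ if $\theta_0\in\Theta_0$, such that
\begin{equation}\label{slope}
\pi_V\le p_*\le\pi_W,\qquad\inf_XG(\theta_0,p_*,X)\le0\le\sup_XG(\theta_0,p_*,X).
\end{equation}
By the compactness of $\mathcal B$,
\[
H(p):=\inf_XG(\theta_0,p,X)=\hat q+\sup\{b(\beta)p+h(\beta):\ \sigma(\beta)=0\}.
\]
We first find a real number $p_1\ge-P$, with $p_1\le P$ if $\theta_0\in\Theta_0$, such that
\begin{equation}\label{p1}
\pi_V\le p_1\le\pi_W,\qquad H(p_1)<0 .
\end{equation}
If $\theta_0\in\Theta_0$ and $\pi_W\ge P$, then $p_1=P$ works, by \eqref{up}. Two cases remain.

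\smallskip
\emph{Case 1: $\pi_W<\infty$.} Given $\gamma>0$, there are arbitrarily small $r$ such that $W\ge(\pi_W-\gamma)x$ on $[0,2r]$ and $W(r)<(\pi_W+\gamma)r$. Let
\[
\phi(x)=(\pi_W+3\gamma)x-2\gamma x^2/r .
\]
Then $W-\phi$ is nonnegative at $0$ and at $2r$, and negative at $r$. It has a negative interior minimum, at which $|\phi'-\pi_W|\le5\gamma$ and $|\phi''|=4\gamma/r$. For a noiseless control we have $\sigma^2\le Cr^2$ there, whatever $z$ is. Letting $\gamma,r\to0$ in (W) gives $H(\pi_W)\le-\delta$. We take $p_1=\pi_W$.

\smallskip
\emph{Case 2: $\pi_W=\infty$ and $\theta_0\notin\Theta_0$.} For $a\ge0$, let $p^a$ equal $a$ at $\theta_0$ and $-P$ elsewhere. This function is upper semicontinuous. By \eqref{low}, $(\hat q,\hat\lambda,p^a)$ is a subgradient of $w$ at $(\hat z',\vx)$, and $G(\theta,p^a(\theta),X)\ge1$ for $\theta\ne\theta_0$ and $X\ge kP$.

Let $(\theta_0,\beta)\in\mathcal E$. The number $\hat q+b(\beta)a+h(\beta)$ is a lower bound for both $E(\hat z',\hat q,p^a)$ and $G(\theta_0,a,X)$. By the escape inequality, it is at most $-\delta$. Since $a\ge0$ is arbitrary,
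\begin{equation}\label{rest}
b(\beta)=0\quad\text{and}\quad\hat q+h(\beta)\le-\delta\qquad\text{whenever }(\theta_0,\beta)\in\mathcal E .
\end{equation}
In particular, every noiseless control has $b\le0$. It follows that $H(p)<0$ for all large $p$. Otherwise there would be $p_n\to\infty$ and noiseless $\beta_n$ with $\hat q+b(\beta_n)p_n+h(\beta_n)\ge0$, and any limit of $\beta_n$ would contradict \eqref{rest}. So every large $p_1$ satisfies \eqref{p1}, provided that $\pi_V<\infty$.

To prove this, we first check that (E2)(b) holds at $(\hat z',\theta_0)$. Alternative (a) is excluded by \eqref{rest}. If there is no noisy control, (b) holds because $b\le0$. If there is one, then $G(\theta_0,a,X)\ge1$ for large $X$, and the supersolution inequality gives $K(\hat z',\hat\lambda,p^a)\le-\delta$ for all $a\ge0$. This excludes (c).

Suppose now that $\pi_V=\infty$. Fix a large number $m$, let $r_n\to0$, and set
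\[
\phi_n(x)=\frac1m\log(1+mN_nx),
\]
with $N_n$ so large that $mN_nr_n\ge1$ and $\phi_n(r_n)>V(r_n)$. Then $V-\phi_n$ has a positive maximum at some $x_n\in(0,r_n)$. At that point
\[
p_n\ge\frac1{2mr_n}\to\infty,\qquad x_np_n\le\frac1m,\qquad X_n=-mp_n^2 .
\]
Let $\beta_n$ be a maximizing control in (V). By (R), the drift at $x_n$ is at most $b(\beta_n)+Cx_n$, and the squared volatility is at least $\frac12\sigma(\beta_n)^2-Cx_n^2$. By (E2)(b), $b(\beta_n)^+p_n\le\frac m8\sigma(\beta_n)^2p_n^2+2C_0^2/m$. So (V) yields
\[
\frac\delta2\le\hat q+h(\beta_n)-b(\beta_n)^-p_n-\frac m8\sigma(\beta_n)^2p_n^2+\frac{C'}m+o(1),
\]
with $C'$ independent of $m$ and $n$. Hence $b(\beta_n)^-\to0$ and $\sigma(\beta_n)\to0$. Any limit $\beta$ satisfies $(\theta_0,\beta)\in\mathcal E$ and $\hat q+h(\beta)\ge\delta/2-C'/m$. For large $m$ this contradicts \eqref{rest}. The proof of \eqref{p1} is complete.

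\smallskip
If the ray has a noisy control, then $\sup_XG=\infty$, and $p_*=p_1$ satisfies \eqref{slope}.

If it has none, then $G(\theta_0,p,X)=H(p)$. The function $H$ is finite and convex, with $H(-P)\ge1$ and $H(p_1)<0$. Let $p_*\in(-P,p_1)$ be a zero of $H$. Then $H\le0$ on $[p_*,p_1]$, and it remains to show that $\pi_V\le p_*$. Suppose instead that $\pi_V\in(p_*,p_1]$. Given $\gamma>0$, choose an arbitrarily small $r$ with $V(r)<(\pi_V+\gamma)r$, and put
\[
\phi(x)=(\pi_V-2\gamma)x+3\gamma x^2/r .
\]
Then $V-\phi$ is positive for small $x>0$ and negative at $r$, so it has a positive maximum in $(0,r)$. There $|\phi'-\pi_V|\le4\gamma$, $\phi''=6\gamma/r$, and $\sigma^2\le Cr^2$ for all controls. Letting $\gamma,r\to0$ in (V) gives $H(\pi_V)\ge\delta/2$, a contradiction. This proves \eqref{slope}.

\medskip
\noindent\textbf{Step 6: from one ray to all rays.} Put $\gamma=\delta/(8+8\|b\|)$. Given $\theta_0$ and its slope $p_*$, \eqref{slope} provides $X_0\ge0$ such that
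\begin{equation}\label{Gloc}
G(\theta,p_*+\gamma,-X_0)<\delta/4,\qquad G(\theta,p_*-\gamma,X_0)>-\delta/4
\end{equation}
for $\theta=\theta_0$, hence for all $\theta$ near $\theta_0$. We claim that, for $(x,\theta)$ near $(0,\theta_0)$,
\begin{equation}\label{Vloc}
V(x\theta)\le(p_*+\gamma)x,\qquad W(x\theta)\ge(p_*-\gamma)x .
\end{equation}

Let $\phi(x)=(p_*+\gamma)x-X_0x^2/2$. Since $\pi_V\le p_*$, there are $r_n\to0$ with $V(r_n\theta_0)<\phi(r_n)$. By upper semicontinuity, this inequality persists for $\theta$ in a neighbourhood $O_n$ of $\theta_0$, of diameter at most $1/n$. Suppose that $V\le\phi$ fails on $[0,r_n]\times O_n$ for every $n$. Then $V(x\theta_n)-\phi(x)$ has a positive maximum in $(0,r_n)$ for some $\theta_n\in O_n$. By (V), $G(\theta_0,p_*+\gamma,-X_0)\ge\delta/2$, contrary to \eqref{Gloc}. This proves the first inequality in \eqref{Vloc}. The second follows in the same way from (W), with $\phi(x)=(p_*-\gamma)x+X_0x^2/2$.

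By compactness, $\Theta$ is covered by finitely many closed neighbourhoods $\Theta_j$ of points $\theta_j$, $j\ge1$, on which \eqref{Gloc} and \eqref{Vloc} hold with slopes $p_j$. We can use a common $X_0$ and a common range of $x$. As $\Theta_0$ is closed, we can also require $\Theta_j\cap\Theta_0=\emptyset$ whenever $\theta_j\notin\Theta_0$. Define
\[
\underline p(\theta)=\min\{p_j:\theta\in\Theta_j\},\qquad\overline p(\theta)=\max\{p_j:\theta\in\Theta_j\}.
\]
The first function is lower semicontinuous and the second is upper semicontinuous. Moreover $-P\le\underline p\le\overline p$ on $\Theta$, and $\overline p\le P$ on $\Theta_0$.

By \eqref{Vloc}, $(\hat q,\hat\lambda,\underline p+\gamma)$ is a supergradient of $v$ at $(\hat z,\vx)$. Use it with $X=-X_0-\mu\|\underline p+\gamma\|^2$. If the supremum of $F$ in \eqref{sub} were at least $\delta$, Lemma \ref{lem:transfer} and \eqref{err} would give $G(\theta,\underline p(\theta)+\gamma,-X_0)\ge\delta/2$ for some $\theta$, contrary to \eqref{Gloc}. So the inequality holds for $K$.

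Similarly, $(\hat q,\hat\lambda,\overline p-\gamma)$ is a subgradient of $w$ at $(\hat z',\vx)$. For $X=X_0$, the infimum of $F$ in \eqref{super} is at least $-\delta/4$, so again the inequality holds for $K$. Since $K$ is nondecreasing in $p$ and $\Sp$ has mass one,
\begin{equation}\label{two}
K(\hat z,\hat\lambda,\overline p)\ge\delta-\gamma,\qquad K(\hat z',\hat\lambda,\overline p)\le-\delta+\gamma .
\end{equation}

\medskip
\noindent\textbf{Step 7: conclusion.} Let $f=\overline p+P\ge0$. Then $f\le2P$ on $\Theta_0$. By the second inequality in \eqref{two}, for every $\vartheta$,
\[
\int f\,d\Sp(\hat z',\vartheta)\le P+|\hat\lambda|+\|h_0\|\le C\eps^{-1/2}.
\]
Apply (A) to $f$, and let $\omega_0$ be a modulus of continuity of $h_0$ on $Q\times\mathcal O$. We get
\[
\delta\le K(\hat z,\hat\lambda,\overline p)-K(\hat z',\hat\lambda,\overline p)\le C\frac{|\hat z-\hat z'|}{\sqrt\eps}+\omega_0(|\hat z-\hat z'|),
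\]
with $C$ independent of $\eps$. The right-hand side tends to $0$ with $\eps$, which is a contradiction.
\end{proof}

\section{Unique characterization of the value function}\label{sec:char}

Let $u^*$ be the upper semicontinuous envelope of $u$. By Lemma \ref{lem:rules}(c), for every admissible rule and every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{easy}
J(\P)\le\E^\P\big[R_{t,\tau}+u^*(z(\tau),y(\tau))\big].
\end{equation}

\begin{Proposition}\label{pr:sub}
The function $u^*$ is a subsolution, and $u^*\le g$ at $t=T$.
\end{Proposition}

\begin{proof}
\emph{Terminal time.} Let $f\in\mathcal C$ be independent of $t$, with $f\ge g$. The martingale property and Lemma \ref{lem:rules}(a) give $u\le f+C_f\sqrt{T-t}$. The function $g$ is the pointwise infimum of such $f$, as one sees with bump functions. Hence $u^*\le g$ at $t=T$.

\emph{At the vertex.} Suppose that \eqref{sub} fails for some supergradient at $(\bar z,\vx)$ and some $X$. Take $\phi$ as in \eqref{test}, with $\gamma$ small. By (R) and the continuity of $\Sp$ in total variation, there is a small $r>0$ such that
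\[
\mathcal L^{\theta,\beta}\phi+h\le0,\qquad\mathcal K^\vartheta\phi+h_0\le0
\]
for all $\theta,\beta,\vartheta$ on the set $D=\{|z-\bar z|\le r,\ x\le r\}\subset Z^\circ\times\N$. By \eqref{test}, there is $c>0$ such that $u^*\le\phi-c$ at the points of $D$ where $|z-\bar z|=r$ or $x=r$.

Start any admissible rule at $(z,y)$ inside $D$, and let $\tau$ be the hitting time of these points. By \eqref{easy} and Lemma \ref{lem:rules}(b), applied after a cutoff,
\[
J(\P)\le\E\big[R_{t,\tau}+\phi(z(\tau),y(\tau))\big]-c\le\phi(z,y)-c .
\]
Since $\phi$ is continuous at $(\bar z,\vx)$, this gives $u^*(\bar z,\vx)\le u^*(\bar z,\vx)-c$, which is absurd.

\emph{On a ray.} Suppose that, for fixed $(\bar l,\bar\theta)$, a function $\phi(t,x)$ touches $u^*$ strictly from above at $(\bar t,\bar x)$, with $\bar x>0$ and $F<0$. Take a small closed disc $D$ around $(\bar t,\bar x)$. By continuity of the data and upper semicontinuity of $u^*$, there is $c>0$ such that, for all $(l,\theta)$ near $(\bar l,\bar\theta)$, we have $\mathcal L^{\theta,\beta}\phi+h\le0$ on $D$ and $u^*\le\phi-c$ on $\partial D$.

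Under a rule started on such a ray $\theta'$, the local time is constant until $(s,x(s))$ reaches $\partial D$. So is the ray: apply Definition \ref{def:rule}(iii) to $|\theta-\theta'|\eta(x)$, with $\eta=1$ on the range of $x$ in $D$ and $\eta=0$ near $0$. The previous argument now gives the same contradiction.
\end{proof}

\begin{Proposition}\label{pr:super}
The function $\underline u$ is a supersolution and satisfies the escape inequality.
\end{Proposition}

\begin{proof}
The function $\underline u$ is lower semicontinuous by construction.

\emph{On a ray.} Let $\phi(t,x)$ touch $\underline u$ strictly from below at $(\bar t,\bar x)$, with $\bar x>0$, for fixed $(\bar l,\bar\theta)$. Choose $\kappa_n\to0$ and grid points $(t_n,l_n,x_n\theta_n)$ that realize the lower limit at this point. Keeping $(l_n,\theta_n)$ fixed, minimize $u^{\kappa_n}-\phi$ over the grid values of $(t,x)$ in a small closed disc. The minimizers converge to $(\bar t,\bar x)$. At these points, \eqref{scheme} and \eqref{cons} give $\mathcal L^{\theta_n,\beta}\phi+h\le o(1)$ for all $\beta$. Hence $F\le0$ in the limit.

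\emph{At the vertex.} Let $(q,\lambda,p)$ be a subgradient at $(\bar z,\vx)$, and let $X$ be such that $\inf_\theta F(\bar z,0,\theta,q,p(\theta),X)>0$. We must show that $K\le0$ and $E\le0$. Take
\[
\phi=\varphi(z)+(p(\theta)-\gamma)x+\tfrac12Xx^2
\]
from the symmetric form of \eqref{test}, with $\gamma$ so small that the infimum stays positive when $p$ is replaced by $p-\gamma$.

The function $\phi$ is upper semicontinuous, and it is continuous at the vertex. Along a sequence $\kappa_n\to0$ that realizes $\underline u(\bar z,\vx)$, the functions $u^{\kappa_n}-\phi$ therefore attain their minima over the grid points of a small compact neighbourhood. The minimizers $(z_n,y_n)$ converge to $(\bar z,\vx)$.

At $(z_n,y_n)$, by \eqref{scheme}, the reward of any allowed move plus the expected increment of $\phi$ is nonpositive. If $y_n\neq\vx$ for infinitely many $n$, \eqref{cons} contradicts the positivity of the infimum. So $y_n=\vx$ for large $n$. The scattering moves and the ray moves then give, respectively,
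\[
K(z_n,\lambda,p-\gamma)\le o(1),\qquad E(z_n,q,p-\gamma)\le o(1).
\]
Let $n\to\infty$, then $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{half} and Propositions \ref{pr:sub} and \ref{pr:super}, Theorem \ref{th:comp} applies to $u^*$ and $\underline u$. Therefore
\begin{equation}\label{chain}
u^*\le\underline u\le\overline u\le u\le u^*
\end{equation}
for $0<t\le T$ and $l>0$.

To include $t=0$ and $l=0$, extend the data to $t,l\ge-1$ by composing them with $(t,l)\mapsto(t^+,l^+)$. This preserves $(\mathcal H)$, and it changes neither $u$ nor $u^\kappa$ on $\mathcal D_T$. After a translation, the argument above gives \eqref{chain} for the extended problem on a set containing $\mathcal D_T$.

Thus $u$ is continuous, it is a viscosity solution, and $u^\kappa\to u$ locally uniformly. Two bounded viscosity solutions agree on $Z^\circ\times\N$, by Lemma \ref{lem:escape} and Theorem \ref{th:comp}. By continuity, they agree on $\mathcal D_T$.
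\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dpp}]
Since $u^\kappa\to u$, the rule given by Proposition \ref{pr:limit} is optimal. For this rule, \eqref{easy} gives $u(z,y)\le\E[R_{t,\tau}+u(z(\tau),y(\tau))]$.

For the converse, fix $s'\in(0,T]$. The restriction of $u$ to $\{t\le s'\}$ solves \eqref{HJB} with horizon $s'$ and terminal reward $u(s',\cdot)$. By Theorem \ref{th:main}, it is the value function of that problem. Hence, by Lemma \ref{lem:rules}(c), every $\P\in\A(z,y)$ satisfies
\[
\E\big[R_{s,s'}+u(z(s'),y(s'))\,\big|\,\Psi_s\big]\le u(z(s),y(s)),\qquad t\le s\le s'.
\]
So $R_{t,s}+u(z(s),y(s))$ is a continuous supermartingale. It is dominated by the integrable variable $C(1+l(T))$. Optional stopping completes the proof.
\end{proof}

\section{Problems without local time, and the role of the assumptions}\label{sec:ex}

\begin{Corollary}
Assume $(\mathcal H)$, and suppose that the data do not depend on $l$. Then $u$ does not depend on $l$. It is the unique bounded continuous function of $(t,y)$ that solves \eqref{HJB} without the term $\partial_lu$, in the sense of Definition \ref{def:visc} with $\lambda=0$.
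\end{Corollary}

\begin{proof}
Translating $l(\cdot)$ maps admissible rules to admissible rules and preserves the reward. For a function that does not depend on $l$, every supergradient and subgradient has $\lambda=0$. The two notions of solution then coincide, and Theorem \ref{th:main} applies.
\end{proof}

In the following examples, $\Theta=\{\theta_1,\theta_2\}$, $\Sp=\delta_{\theta_1}$ and $h_0=0$, and the data do not depend on $z$. Conditions (R), (T) and (A) hold, with $\Theta_0=\emptyset$. The terminal reward is $g=0$ on the first ray and $g=\min(x,1)$ on the second.

\begin{Example}[Theorem \ref{th:main} fails without (E1)]
Let $\sigma=0$, $b=1$ and $h=0$ on both rays. Then (E2)(a) holds. A particle started on the open first ray stays there, so $u=0$ on that ray. From the vertex, the motion $y(s)=(s-t)\theta_2$ with constant local time is admissible. Thus $u(z,\vx)\ge\min(T-t,1)$, and $u$ is discontinuous.
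\end{Example}

\begin{Example}[Theorem \ref{th:comp} fails without the escape inequality]
Let $h=0$. Take $(\sigma,b)=(1,0)$ on the first ray, and $\sigma=0$, $b=\beta\in\{-1,1\}$ on the second. Then $(\mathcal H)$ holds.

Let $w=0$ on the closed first ray and $w=\min(x+T-t,1)$ on the open second ray. This function is lower semicontinuous and equals $g$ at $t=T$. On the second ray it is the minimum of two classical solutions. At the vertex, every subgradient has $\lambda=0$ and $p(\theta_1)\le0$, so $K\le0$. Hence $w$ is a supersolution. But the solution $u$ satisfies $u(z,\vx)\ge\min(T-t,1)>w(z,\vx)$ for $t<T$.
\end{Example}

\begin{Example}[Theorem \ref{th:comp} fails without (E2)]
Take $(\sigma,b,h)=(1,0,0)$ on the first ray. On the second, with $x_0=4^{-6}$, take
\[
\sigma=\sqrt2\,\beta^2,\qquad b=\beta\in[0,1],\qquad h=\min(1,x/x_0).
\]
Then (E1) holds, $\mathcal E=\{(\theta_2,0)\}$, and (E2) fails on the second ray.

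Let $w=0$ on the closed first ray and $w=1+T-t$ on the open second ray. It satisfies $F\le0$ on the rays. At the vertex, every subgradient has $q=\lambda=0$ and $p(\theta_1)\le0$, so $K\le0$ and $E=0$. Thus $w$ is a supersolution that satisfies the escape inequality.

Let $v=0$ on the open first ray and $v=T-t+\sqrt{\min(x,x_0)}$ on the closed second ray. On the second ray, the control $\beta=x^{1/3}$ gives $F\ge-1+\frac14x^{-1/6}\ge0$ for $x<x_0$, and the control $\beta=0$ gives $F\ge0$ for $x\ge x_0$. At the vertex, $v$ has no supergradient. Thus $v$ is a bounded subsolution. We have $v\le w$ at $t=T$, but $v(z,\vx)=T-t>w(z,\vx)$ for $t<T$.
\end{Example}

\begin{thebibliography}{99}
\bibitem{BC} G. Barles and E. Chasseigne, \emph{On Modern Approaches of Hamilton--Jacobi Equations and Control Problems with Discontinuities}, Birkh\"auser, 2024.
\bibitem{BLT} G. Barles, O. Ley and E. Topp, Degenerate elliptic PDEs on a network with Kirchhoff conditions, arXiv:2509.12848.
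\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991).
\bibitem{BPY} M. Barlow, J. Pitman and M. Yor, On Walsh's Brownian motions, \emph{S\'eminaire de Probabilit\'es XXIII}, Lecture Notes in Math. 1372, Springer, 1989.
\bibitem{BBC} A. Basti, J. Berry and F. Camilli, Markov chain approximation of sticky diffusions and Hamilton--Jacobi--Bellman equations on networks, arXiv:2607.26709.
\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).
\bibitem{EK} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20 (1987).
\bibitem{IKPY} T. Ichiba, I. Karatzas, V. Prokaj and M. Yan, Stochastic integral equations for Walsh semimartingales, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018).
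\bibitem{IM} C. Imbert and R. Monneau, Flux-limited solutions for quasi-convex Hamilton--Jacobi equations on networks, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 50 (2017).
\bibitem{IN} C. Imbert and V. D. Nguyen, Effective junction conditions for degenerate parabolic equations, \emph{Calc. Var. Partial Differential Equations} 56 (2017).
\bibitem{KY} I. Karatzas and M. Yan, Semimartingales on rays, Walsh diffusions, and related problems of control and stopping, \emph{Stochastic Process. Appl.} 129 (2019).
\bibitem{KD} H. J. Kushner and P. Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.
\bibitem{LS1} P.-L. Lions and P. E. Souganidis, Viscosity solutions for junctions: well posedness and stability, \emph{Rend. Lincei Mat. Appl.} 27 (2016).
\bibitem{LS2} P.-L. Lions and P. E. Souganidis, Well-posedness for multi-dimensional junction problems with Kirchoff-type conditions, \emph{Rend. Lincei Mat. Appl.} 28 (2017).
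\bibitem{MO} M. Martinez and I. Ohavi, Martingale problem for a Walsh spider process with spinning measure selected from its own local time, \emph{Electron. J. Probab.} 30 (2025).
\bibitem{Oh1} I. Ohavi, Comparison principle for Walsh's spider HJB equations with non linear local time Kirchhoff's boundary transmission, arXiv:2312.01362.
\bibitem{Oh} I. Ohavi, Stochastic scattering control of spider diffusion governed by an optimal diffraction probability measure selected from its own local time, arXiv:2501.18057. Revised as: Stochastic scattering control of Walsh spider diffusions and nonlinear local time Kirchhoff conditions.
\bibitem{Oh2} I. Ohavi, Well-posedness of fully nonlinear PDEs on star-shaped networks with nonlinear Kirchhoff conditions, arXiv:2510.14364.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\bibitem{To} W. Touhami, Sticky Walsh diffusions with general spinning measures, arXiv:2611.38737.
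\bibitem{Wa} J. B. Walsh, A diffusion with a discontinuous local time, \emph{Ast\'erisque} 52--53 (1978).
\end{thebibliography}
\end{document}
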